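# A SINGLE-SITE PROOF OF CONSISTENCY FOR SIEVE ESTIMATORS IN GIBBS RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

## Summary

Ji (1990) showed that the local characteristics of a Gibbs random field can be estimated uniformly from one sample, with an exponential rate of consistency. We give a short proof. Its only probabilistic step is a one-sided inequality comparing the frequency of a pattern with that of the same pattern with one site erased. No mixing property or conditional independence is used. The same inequality yields Ji's theorem on pseudo-likelihood estimation of the pair-potentials. Both theorems are obtained with larger sieves and better exponents, for every Gibbs field with the given potentials, stationary or not.

*Key words and phrases:* Gibbs random fields, method of sieves, local characteristics, pseudo-likelihood, coding technique.

*AMS subject classification:* primary 62G05, 60G60; secondary 62M40.

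## 1. Introduction.

Gibbs random fields (GRF) serve as prior distributions in image analysis [Geman and Geman (1984)], and their parameters must usually be learned from a single picture. One set of potentials may admit several GRF, which can be nonstationary and strongly dependent over long distances. An estimator should be consistent under all of them. For finitely many parameters, the maximum pseudo-likelihood estimator (MPLE) of Besag (1975) has this property; see Geman and Graffigne (1986) and Comets (1992).

Ji (1990) treated pair-potentials of infinite range by the method of sieves [Grenander (1981)]. From an $n\times n$ sample, the local characteristics are estimated by conditional frequencies in a $k\times k$ window, with $k^2$ of order $\log n$. The main theorem of that paper, Theorem 3.1, gives uniform consistency with an exponential rate. Its proof uses bounds on block probabilities, a conditional mixing lemma, a two-level partition of the sample, a four-term decomposition of the error and three deviation lemmas. Theorem 3.2, on the potentials, takes a corollary and four more lemmas.

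Two later papers are closest to ours. Dachian (1998) extended the consistency of the sieve estimator beyond pair-potentials. As we recall it, that proof also rests on conditional mixing, but we have not been able to recheck the paper. Csiszár and Talata (2006, Section 3) proved a related typicality result for Markov random fields (MRF), which Löcherbach and Orlandi (2011) put in nonasymptotic form. It uses conditional independence, which is not available for infinite range.

The proofs of Ji and of Csiszár and Talata each contain two separate large deviation arguments. One shows that every pattern occurs often, and the other that the conditional frequencies are accurate. We replace both by the single inequality
$$\text{frequency of a pattern}\ \ge\ p\times(\text{frequency with one site erased})-\text{a small error},$$
where $p$ is the least possible conditional probability of the erased value. Since $p$ is a worst case, the dependence between distant windows never has to be estimated. The erased site may be any site of the pattern, and this gives the inequality three uses.

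(i) Erasing all the sites in turn shows that every pattern occurs often.

(ii) Erasing the center bounds the estimator from below. The upper bound follows because probabilities sum to one.

(iii) Erasing the center and one other site isolates one coefficient of the potential.

The tools are not new. Splitting the lattice into residue classes is the coding technique of Besag (1974), used also by Ji and by Csiszár and Talata. The exponential moment bound follows Hoeffding (1963) and Azuma (1967). Single-site conditional centering replaces mixing in the central limit theorem of Comets and Janžura (1998). Step (iii) adapts to the empirical measure an idea in Klivans and Meka (2017, Lemma 4.3). Our contribution is the reduction of both theorems to the one inequality above.

Section 2 describes the model and Section 3 states the results. Section 4 contains the whole proof of the main theorem, and Section 5 treats the potentials. In Section 6 we show that the sieve size can also be chosen from the data.

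## 2. Mathematical model and preliminaries.

### 2.1. GRF with pair-potentials.

Let $S=\{\pm1,\dots,\pm r\}$ and $\Omega=S^{\mathbb Z^2}$, with coordinate process $X$. Write $\omega$ for the origin, $\|\xi\|$ for the maximum norm of $\xi\in\mathbb Z^2$, and ${}_\xi x$ for the restriction of $x\in\Omega$ to $\mathbb Z^2\setminus\{\xi\}$. For odd $m$, let $\Lambda_m$ be the $m\times m$ square centered at $\omega$. For functions on $\Omega$, $\|\cdot\|$ is the supremum norm.

The functions $V:S\to\mathbb R$ and $U:S\times S\to\mathbb R$ are known, and we put $V^*=\max V-\min V$ and $U^*=\max U-\min U$. The unknowns are $h\in\mathbb R$ and $J:\mathbb Z^2\to\mathbb R$. We assume the following.

**(A1)** $J(\xi)=J(-\xi)$ and $J(\omega)=0$.

**(A2)** $|J(\xi)|\le C'e^{-a\|\xi\|}$ for some $C',a>0$.

**(A3)** $U$ is symmetric, and none of the functions $U(\cdot,z)$ is constant. Either $V\equiv0$ or $V^*>0$.

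**(A4)** There are $z_1,\bar z,\underline z\in S$ such that $z_1$ maximizes $U(\cdot,\bar z)$ and minimizes $U(\cdot,\underline z)$.

**(A5)** For a known constant $b$,
$$\log\Big\{1+(2r-1)\exp\Big[|h|V^*+U^*\sum_\xi|J(\xi)|\Big]\Big\}\le b.$$

These are Ji's conditions, except that we need only part of Ji's (A4). If $V\equiv0$, then $h$ does not enter the model, and both $h$ and its estimator are taken to be $0$.

The local characteristic at the origin is the function $f$ given by
$$\frac1{f(x)}=\sum_{z\in S}\exp\Big\{h\,[V(z)-V(x_\omega)]+\sum_{\xi\ne\omega}J(\xi)\,[U(z,x_\xi)-U(x_\omega,x_\xi)]\Big\}.\tag{2.1}$$
At a site $\zeta$ it is $f_\zeta(x)=f\big((x_{\zeta+\eta})_{\eta\in\mathbb Z^2}\big)$. Let $\mathcal G$ be the set of GRF with these potentials. The only property of $P\in\mathcal G$ that we use is
$$P(X_\zeta=x_\zeta\mid{}_\zeta X={}_\zeta x)=f_\zeta(x),\qquad\zeta\in\mathbb Z^2.\tag{2.2}$$

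### 2.2. Truncated local characteristics.

For $\theta=(\theta(\xi),\ \xi\in\Lambda_k)$, let $g(x;\theta)$ be proportional to
$$\exp\Big\{\theta(\omega)V(x_\omega)+\sum_{\xi\in\Lambda_k\setminus\{\omega\}}\theta(\xi)U(x_\omega,x_\xi)\Big\}\tag{2.3}$$
and normalized to have sum one over $x_\omega\in S$. It depends on $x$ only through $x_{\Lambda_k}$. The truncated parameter $\theta_k$ has $\theta_k(\omega)=h$ and $\theta_k(\xi)=J(\xi)$ for $\xi\ne\omega$. Write $g=g(\cdot\,;\theta_k)$. Then
$$f\ge e^{-b},\qquad g\ge e^{-b},\qquad e^{-b}\le\tfrac12,\tag{2.4}$$
$$\|f-g\|\le\sigma_k:=U^*\sum_{\xi\notin\Lambda_k}|J(\xi)|.\tag{2.5}$$
Indeed, (2.4) is immediate from (2.1) and (A5). Truncation changes each exponent in (2.1) by at most $\sigma_k$. Since $f,g\le1$, this gives $|f-g|\le|\log f-\log g|\le\sigma_k$.

## 3. Main results.

### 3.1. The estimators and the sieve size.

We observe $X_{\Lambda_n}$, with $n$ odd, and denote its periodic extension to $\mathbb Z^2$ by $X^n$. A *pattern* is an element $u\in S^A$, where $A$ is any subset of $\Lambda_k$. Put $|u|=|A|$, and for $\xi\in A$ let $u\setminus\xi$ be the restriction of $u$ to $A\setminus\{\xi\}$. The frequency of $u$ is
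$$R(u)=n^{-2}\,\#\{\zeta\in\Lambda_n:\ X^n_{\zeta+\eta}=u_\eta\ \text{ for all }\eta\in A\}.$$
The empty pattern has frequency one. Summing $R(u)$ over the value $u_\xi$ gives $R(u\setminus\xi)$.

The sieve estimator of $f$ is
$$T_n(x)=\frac{R(u)}{R(u\setminus\omega)},\qquad u=x_{\Lambda_k},\tag{3.1}$$
with an arbitrary fixed value $\tilde a\in(0,1)$ when $R(u)=0$. The pseudo-likelihood of $X^n$ is given by
$$\log PL_n(\theta)=n^2\sum_{u\in S^{\Lambda_k}}R(u)\log g(u;\theta).\tag{3.2}$$
Let $\hat\theta$ be any maximizer of $PL_n$ over a compact parameter set that contains $\theta_k$; this set may depend on $n$. Put $\hat h_n=\hat\theta(\omega)$, $\hat J_n=\hat\theta$ on $\Lambda_k\setminus\{\omega\}$, and $\hat J_n=0$ elsewhere.

The sieve size $k=k_n$ is odd, and for some $c>0$ it satisfies
$$k\to\infty,\qquad k^2\le c\log n\ \text{ for large }n,\qquad bc<1.\tag{3.3}$$

**Remark.** Ji takes $k\sim\sqrt{c\log n}$ with $bc<1/5$. This is covered by (3.3), with $2c$ in place of $c$, however $k$ is rounded. The formula $k=[c\log n]$ in Ji's statement of Theorem 3.1 is a misprint, since the surrounding text and the proof use the square root. Without the square root, some pattern on $\Lambda_k\setminus\{\omega\}$ would be absent from the sample for large $n$, forcing $\|T_n-f\|\ge|\tilde a-1/(2r)|$.

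### 3.2. Consistency of the estimators.

**Theorem 3.1.** *Assume* (A1)–(A5) *and* (3.3). *For every $\epsilon>0$ and $0<\beta<2(1-bc)$ there is $n_0$ such that*
$$P(\|T_n-f\|>\epsilon)\le e^{-n^\beta/2}\qquad\text{for all }n\ge n_0,\ P\in\mathcal G.$$

**Theorem 3.2.** *Under the same assumptions, for every $\epsilon>0$ and $0<\beta<2(1-bc)$ there is $n_0$ such that*
$$P\Big(|\hat h_n-h|+\sum_{\xi\in\mathbb Z^2}|\hat J_n(\xi)-J(\xi)|>\epsilon\Big)\le e^{-n^\beta/2}\qquad\text{for all }n\ge n_0,\ P\in\mathcal G.$$

**Corollary 3.1.** *Both bounds hold, without* (A2), *when the $n$-th sample comes from an MRF whose parameters $(h,J)$ may depend on $n$, provided that $J$ vanishes outside $\Lambda_k$ and* (A5) *holds with a fixed $b$.*

Strong consistency follows by the Borel–Cantelli lemma. These statements contain the results with the same numbers in Ji (1990). In Ji's range $bc<1/5$ we may take $\beta=8/5$, whereas the original argument gives an exponent below $1/2$.

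## 4. The rate of consistency of $T_n$.

For a pattern $u\in S^A$ and a site $\xi\in A$, let
$$p(u,\xi)=\inf\{f_\xi(x):\ x_A=u\}\ \ge\ e^{-b}.$$

**Proposition 4.1.** *Let $k\le n$, $1/n\le t\le1$ and $\tau=4k^2t$. Let $\mathcal E$ be the event that*
$$R(u)\ge p(u,\xi)\,R(u\setminus\xi)-\tau\tag{4.1}$$
*for all patterns $u$ and all sites $\xi$ of $u$. Then for every $P\in\mathcal G$,*
$$P(\mathcal E^c)\le k^4(2r+1)^{k^2}e^{-t^2n^2}.\tag{4.2}$$

**Proof.** Fix $u$ and $\xi$, and write $p=p(u,\xi)$. Call $\zeta$ *inner* if $\zeta+\Lambda_k\subset\Lambda_n$. At most $2kn$ sites of $\Lambda_n$ are not inner. For inner $\zeta$, let $Y_\zeta$ and $Y'_\zeta$ be the indicators that $u$ and $u\setminus\xi$, translated by $\zeta$, occur in $X$. Put
$$W_\zeta=pY'_\zeta-Y_\zeta\in[-1,1].$$
The variable $Y'_\zeta$ is determined by ${}_{\zeta+\xi}X$. When $Y'_\zeta=1$, (2.2) shows that $P(Y_\zeta=1\mid{}_{\zeta+\xi}X)\ge p$. Hence $E(W_\zeta\mid{}_{\zeta+\xi}X)\le0$. As $e^y\le1+y+y^2$ for $|y|\le1$,
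$$E(e^{tW_\zeta}\mid{}_{\zeta+\xi}X)\le1+t^2\le e^{t^2}.\tag{4.3}$$

Divide the inner sites into $k^2$ classes according to their coordinates modulo $k$. Within a class $Q$ the windows $\zeta+\Lambda_k$ are disjoint, so $X_{\zeta+\xi}$ enters only the factor indexed by $\zeta$ in the product $\prod_{\zeta\in Q}e^{tW_\zeta}$. Removing the factors one at a time by (4.3), we find that the product has expectation at most $e^{t^2|Q|}\le e^{t^2n^2}$. By Markov's inequality,
$$P\Big(\sum_{\zeta\in Q}W_\zeta>2tn^2\Big)\le e^{-t^2n^2}.$$
Now add over the classes, allowing a contribution of at most one from each site that is not inner. Outside an event of probability at most $k^2e^{-t^2n^2}$,
$$n^2\,[\,pR(u\setminus\xi)-R(u)\,]\le2k^2tn^2+2kn\le\tau n^2 .$$
There are at most $k^2(2r+1)^{k^2}$ pairs $(u,\xi)$, and (4.2) follows. □

**Proof of Theorem 3.1.** Take $t=n^{\beta/2-1}$. By (3.3), the factor $k^4(2r+1)^{k^2}$ is bounded by a power of $n$, so $P(\mathcal E^c)\le e^{-n^\beta/2}$ for large $n$. Put
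$$\rho=2\tau n^{bc}=8k^2n^{\beta/2-(1-bc)},\qquad\delta=\sigma_k+\rho.$$
Both tend to zero. We show that $\|T_n-f\|\le2r\delta$ on $\mathcal E$ as soon as $\rho\le\frac12$.

By (4.1), $R(u)\ge e^{-b}R(u\setminus\xi)-\tau$. Since $e^{-b}\le\frac12$, induction on $|u|$, starting from the empty pattern, gives
$$R(u)\ge e^{-b|u|}-2\tau.\tag{4.4}$$
Thus every pattern has frequency at least $n^{-bc}(1-\rho)\ge\frac12n^{-bc}$. Dividing (4.1) by $R(u\setminus\xi)$, we get
$$\frac{R(u)}{R(u\setminus\xi)}\ge p(u,\xi)-\rho.\tag{4.5}$$

Take $u=x_{\Lambda_k}$ and $\xi=\omega$. By (2.5), $p(u,\omega)\ge g(x)-\sigma_k$, so $T_n(x)\ge g(x)-\delta$ for every $x$. Both $T_n$ and $g$ sum to one over the $2r$ values of $x_\omega$. Therefore
$$-\delta\le T_n-g\le(2r-1)\delta,\tag{4.6}$$
and (2.5) gives $\|T_n-f\|\le2r\delta$. □

## 5. The rate of consistency of $(\hat h_n;\hat J_n)$.

The argument is deterministic on the event $\mathcal E$ of the preceding proof. Put $\kappa=\frac12e^{-b}$ and $\gamma=(2re^b\delta)^{1/2}$, and let $n$ be so large that $\rho\le\kappa$ and $\gamma\le1$. By (2.4), (4.5) and (4.6),
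$$R(u)\ge\kappa R(u\setminus\xi)\ \text{ for all patterns $u$ and sites $\xi$ of $u$},\qquad T_n\le(1+\gamma^2)\,g.\tag{5.1}$$
For $u\in S^{\Lambda_k}$ define
$$w(u)=\log\frac{g(u;\hat\theta)}{g(u)}.$$
Sums over $u$ in this section run over $S^{\Lambda_k}$.

**Lemma 5.1.** *On $\mathcal E$, $\ \sum_uR(u)\,|w(u)|\le2\gamma$.*

**Proof.** Since $PL_n(\hat\theta)\ge PL_n(\theta_k)$, we have $\sum_uR(u)w(u)\ge0$. By (5.1),
$$\sum_uR(u)e^{w(u)}=\sum_uR(u\setminus\omega)\,\frac{T_n(u)}{g(u)}\,g(u;\hat\theta)\le1+\gamma^2.$$
For real $w$ and $|y|\le1$,
$$e^w=e^ye^{w-y}\ge(1+y)(1+w-y)=1+w+yw-y^2.$$
Choosing $y=\pm\gamma$ gives $\gamma|w|\le e^w-1-w+\gamma^2$. Averaging against $R$ yields $\gamma\sum_uR(u)|w(u)|\le2\gamma^2$. □

**Proof of Theorem 3.2.** Let $v=\hat\theta-\theta_k$. By (2.3),
$$w(u)=v(\omega)V(u_\omega)+\sum_{\xi\in\Lambda_k\setminus\{\omega\}}v(\xi)U(u_\omega,u_\xi)+(\text{a term not involving }u_\omega).\tag{5.2}$$
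By (A3) and (A4) there is $z_0\in S$ with $U(z_0,\bar z)<U(z_1,\bar z)$, and then
$$\Delta:=[U(z_1,\bar z)-U(z_0,\bar z)]+[U(z_0,\underline z)-U(z_1,\underline z)]>0.$$

Fix $\xi\in\Lambda_k\setminus\{\omega\}$. Write $u=(u_\omega,u_\xi,s)$, where $s$ is the pattern on the remaining sites. By (5.2), for every $s$,
$$\Delta\,v(\xi)=w(z_1,\bar z,s)-w(z_0,\bar z,s)+w(z_0,\underline z,s)-w(z_1,\underline z,s).$$
The four patterns are distinct because $\Delta\ne0$. By (5.1), each has frequency at least $\kappa^2R(s)$. Take absolute values, multiply by $\kappa^2R(s)$ and sum over $s$. Lemma 5.1 gives
$$\kappa^2\Delta\,|v(\xi)|\le2\gamma.\tag{5.3}$$

If $V\equiv0$, then $v(\omega)=0$. Otherwise let $z_+$ maximize $V$ and $z_-$ minimize it, and now write $u=(u_\omega,s)$. By (5.2),
$$V^*|v(\omega)|\le|w(z_+,s)|+|w(z_-,s)|+U^*\sum_{\xi\ne\omega}|v(\xi)|.$$
Averaging against $R(s)$ and using (5.1) and Lemma 5.1 again, we obtain
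$$V^*|v(\omega)|\le\frac{2\gamma}{\kappa}+U^*\sum_{\xi\ne\omega}|v(\xi)|.\tag{5.4}$$

By (5.3) and (5.4), there is a constant $M$, depending only on $b$, $U$ and $V$, such that on $\mathcal E$
$$|\hat h_n-h|+\sum_{\xi\in\mathbb Z^2}|\hat J_n(\xi)-J(\xi)|\le Mk^2\gamma+\sum_{\xi\notin\Lambda_k}|J(\xi)|.\tag{5.5}$$
The right side tends to zero, because $k^4\sigma_k\to0$ by (A2) and $k^4\rho\to0$ by (3.3). □

**Proof of Corollary 3.1.** The bound (4.2) and the constants above involve $(h,J)$ only through $b$ and $\sigma_k$. Here $\sigma_k=0$, and the last sum in (5.5) vanishes. □

**Remark 5.1.** Ji's proof of Theorem 3.2 uses a curvature bound of order $n^{-bc}$, and so needs $\|T_n-g\|=o(n^{-bc})$. This is Corollary 4.1 of that paper, where the details are omitted. For infinite range, (A2) bounds the truncation error $\sigma_k$ only by $O(ke^{-ak/2})$, which decays more slowly than any power of $n$. The proof above avoids this difficulty, since (5.5) loses only a power of $k$.

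## 6. Concluding remarks.

Section 4 uses the form of the potentials only through (2.4) and (2.5). In particular, Theorem 3.1 needs neither the exponential decay in (A2) nor the nondegeneracy in (A3) and (A4).

Ji asked for a choice of $k$ from the data that does not require the constant $b$. A sieve with $k\to\infty$ and $k^2=o(\log n)$, as in Csiszár and Talata (2006), avoids $b$ but gives up the order $\sqrt{\log n}$. Proposition 4.1 lets us keep that order. Let $m$ be the largest odd integer with $m^2\le\log n$. Let $\hat k$ be the largest odd $k\le m$ such that $R(u)\ge n^{-1/2}$ for every $u\in S^{\Lambda_k}$, with $\hat k=1$ if there is none.

**Corollary 6.1.** *Under* (A1)–(A4), *the conclusions of Theorems* 3.1 *and* 3.2 *hold with $k=\hat k$ and $\beta=1/2$.*

**Proof.** Let $b$ be the left side of (A5), which is finite by (A2). Apply Proposition 4.1 to the window $\Lambda_m$ with $t=n^{-3/4}$. Then $\tau\le4n^{-3/4}\log n$, and $P(\mathcal E^c)\le e^{-\sqrt n/2}$ for large $n$.

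On $\mathcal E$ and for large $n$, (4.4) gives $R(u)\ge n^{-1/3}-2\tau\ge n^{-1/2}$ whenever $|u|\le(\log n)/(3b)$. As $3b>1$, it follows that
$$\sqrt{(\log n)/(3b)}-2\le\hat k\le\sqrt{\log n}.$$
Every pattern in $\Lambda_{\hat k}$ has frequency at least $n^{-1/2}$, so (4.5) holds in that window with $\rho=\tau\sqrt n$. Moreover, $\hat k^4(\sigma_{\hat k}+\rho)\to0$ uniformly on $\mathcal E$. The arguments that follow (4.5) are deterministic and apply unchanged. □
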